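# Learning from Group Comparisons: A Short Proof of the Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cheng, Fujii, Hsieh and Hsieh bounded the number of games needed to learn team strengths in a model with player interactions. Their error bound is a minimum of two terms, each obtained from its own Rademacher complexity estimate. We obtain both terms at once by adding Gaussian noise to the parameter. The argument is of PAC-Bayes type and needs only the inequalities of Markov and Jensen. Under the assumptions of the original proof (independent games and a bounded, Lipschitz, calibrated loss), it proves their theorems for score differences and for win/loss outcomes, with somewhat better rates. It also proves their guarantee for squared loss with randomly flipped outcomes, at every fixed noise level below 1/2. We give the dependence on the noise level explicitly, and show that the dependence originally displayed cannot hold uniformly.

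## 1 Introduction

A team can be stronger or weaker than its members' individual abilities suggest. Li et al. [1] model this with a vector of abilities and a matrix of pairwise interactions, both fitted to past games. Their main theorem bounds the probability of predicting the wrong winner in terms of the Euclidean norm of the vector and the nuclear norm of the matrix.

The proof in [1] starts from a Rademacher generalization bound and the contraction principle. One term of the result then comes from a complexity estimate for the nuclear norm ball. The other comes from separating frequent and rare match-ups and estimating the spectral norm of a random matrix. None of these tools is necessary. Our contributions are as follows.

- We prove Theorems 1 and 2 of [1] from first principles, with one Gaussian computation supplying both terms.
- The proof removes a factor $\sqrt{\log 2n}$ from the first term and a factor $\sqrt n$ from inside the second.
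- The same computation handles flipped outcomes under squared loss. This gives Theorem 4 of [1] for each fixed noise level below 1/2, and hence its corollary, Theorem 3 of [1].

## 2 Problem Setting

There are $n$ players and $N$ possible teams of $L$ players each. Team $m$ has indicator vector $x_m\in\{0,1\}^n$ and true score $s_m$. A game is a pair $z=(m,l)$. Its outcome $o(z)$ is either the difference $s_m-s_l$ or, for win/loss data, its sign in $\{\pm1\}$. The games $z_1,\dots,z_T$ are drawn independently from an arbitrary distribution, and we discard games of probability zero. We write $Ph=\mathbb E\,h(z)$ and $P_Th=\frac1T\sum_t h(z_t)$.

The class $\mathcal F$ consists of the predictors

$$f(z)=\mathbf w^\top(x_m-x_l)+x_m^\top Mx_m-x_l^\top Mx_l,\qquad \|\mathbf w\|_2\le w,\quad \|M\|_*\le\mathcal M,$$

where $w+\mathcal M>0$. The ranking error of $f$ is

$$R(f)=\Pr\{\operatorname{sgn}f(z)\ne\operatorname{sgn}o(z)\}.$$

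For a loss $\ell\ge0$, let $R_\ell(f)$ and $\hat R_\ell(f)$ be the true and empirical means of $\ell(f(z),o(z))$. Put $\ell_*(z)=\inf_{t\in\mathbb R}\ell(t,o(z))$, so that $R_\ell^*=P\ell_*$ is the infimum of $R_\ell$ over all functions. The estimator $f^*$ is any minimizer of $\hat R_\ell$ over $\mathcal F$.

**Assumptions.** Let $I_z=\{f(z):f\in\mathcal F\}$, which is a compact interval. We assume the following for every game $z$.

- **(A1)** On $I_z$, the function $\ell(\cdot,o(z))$ is $L_\ell$-Lipschitz and at most $B$.
- **(A2)** If $t\in I_z$ and $\operatorname{sgn}t\ne\operatorname{sgn}o(z)$, then $L_\Psi\,[\ell(t,o(z))-\ell_*(z)]\ge1$.

These ask no more than [1] does. The first is their hypothesis on the loss. For the second, their proofs use $R(f)\le L_\Psi(R_\ell(f)-R_\ell^*)$, valid for all functions $f$, where $L_\Psi$ is the Lipschitz constant of their calibration function. Take $f(z)=t$ and let the loss of $f$ tend to $\ell_*$ at every other game. This gives (A2).

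For win/loss data, (A2) holds automatically if $\ell(t,o)=\varphi(ot)$ with $\varphi$ convex and $\varphi'(0)<0$. Indeed, $\varphi\ge\varphi(0)$ on $(-\infty,0]$, so we may take $L_\Psi=1/(\varphi(0)-\inf\varphi)$. This covers the hinge, logistic and squared losses. For squared loss on score differences of magnitude at least $\Delta$, we may take $L_\Psi=\Delta^{-2}$.

**Related work: comparisons.** The analysis in [1] is close to that of Chiang, Hsieh and Dhillon [2] for ranking with features. Its tools include the Rademacher bound of Bartlett and Mendelson [3], the splitting argument of Shamir and Shalev-Shwartz [4], and the unbiased loss of Natarajan et al. [5]. We know of no later proof of these theorems. After the reduction in Section 3, the first term alone would also follow from the textbook Rademacher bound for a Euclidean ball. That route still uses symmetrization, contraction and bounded differences, and it needs a further argument for the second term.

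**Related work: Gaussian perturbation.** Our method is a known one. The change of measure in Lemma B is the PAC-Bayes argument of McAllester [6], and the exponential moment we put into it is of the kind used by Catoni [7]. Gaussian perturbation of linear classifiers goes back to Langford and Shawe-Taylor [8] and McAllester [9]. The closest treatment is that of Biggs and Guedj [10], whose Euclidean margin bounds carry a factor $\log T$ and have no dimension-dependent alternative. Comparing Gaussians of different variances, to obtain a term of the form $d\log(1+\cdot/d)$, appears in Kakade and Ng [11].

We adapt these ideas in two ways. We perturb a truncated and squared loss, so that only the variance of the perturbation has to be controlled. We then choose one variance that yields both terms of the bound.

## 3 The Interaction Model as a Linear Model

Set

$$K=2\sqrt L\,(w+\sqrt L\,\mathcal M),\qquad d=\min\{N,\ n(n+1)/2\}.$$

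Using the Frobenius inner product on matrices, define

$$\phi_m=\frac12\Big(\frac{x_m}{\sqrt L},\frac{x_mx_m^\top}{L}\Big),\qquad \psi(z)=\phi_m-\phi_l,\qquad \theta_f=2(\sqrt L\,\mathbf w,\ LM).$$

Since $\|\phi_m\|^2=\frac12$, $\langle\phi_m,\phi_l\rangle\ge0$ and $\|M\|_F\le\|M\|_*$, we have

$$f(z)=\langle\theta_f,\psi(z)\rangle,\qquad \|\psi(z)\|\le1,\qquad\|\theta_f\|\le K.\tag{1}$$

There are $N$ vectors $\phi_m$. Each is a fixed linear function of the symmetric matrix $x_mx_m^\top$, whose diagonal is $x_m$. Their span therefore has dimension at most $d$. Projecting $\theta_f$ onto this span preserves (1), so we may regard all the vectors as lying in $\mathbb R^d$.

## 4 Sample Complexity Analysis

Fix $\delta\in(0,1)$. For $A,S>0$, define

$$\varepsilon(A,S)=\min\left\{\frac A{\sqrt S},\ \sqrt{\frac{A\sqrt d}{S}}\right\}.$$

We bound the ranking error directly. The uniform bound on the surrogate risk in [1, Lemma 1] is neither used nor reproved. All proofs are in Section 6.

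**Lemma A (Bound on the ranking error).** *Assume (A1) and (A2), and let $A=L_\Psi L_\ell K$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R(f)\le 8L_\Psi\big(\hat R_\ell(f)-P_T\ell_*\big)+12\,\varepsilon(A,T)+\frac{4\log(1/\delta)}T .$$

**Theorem 1 (Score differences).** *Assume (A1), (A2) and $\ell(y,y)=0$ for all $y$. Suppose that score differences are observed and that $s_m=\mathbf w^{*\top}x_m+x_m^\top M^*x_m$, with $\|\mathbf w^*\|_2\le w$ and $\|M^*\|_*\le\mathcal M$. With probability at least $1-\delta$,*

$$R(f^*)\le12\,\varepsilon(L_\Psi L_\ell K,T)+\frac{4\log(1/\delta)}T .$$

**Theorem 2 (Wins and losses).** *Suppose that win/loss outcomes are observed and that $\ell(t,o)=\varphi(ot)$ satisfies (A1) and (A2). With probability at least $1-\delta$,*

$$R(f^*)\le8L_\Psi\big(\hat R_\ell(f^*)-R_\ell^*\big)+12\,\varepsilon(L_\Psi L_\ell K,T)+\frac{4\log(1/\delta)}T .$$

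*For any other loss satisfying (A1) and (A2), the bound holds after replacing $\log(1/\delta)$ by $\log(2/\delta)$ and adding $8L_\Psi B\sqrt{\log(2/\delta)/(2T)}$.*

**Comparison with the original bounds.** As in [1], let $O(\cdot)$ hide only $L,L_\ell,L_\Psi$ and $B$. Since $d\le N$ and $n\ge1$,

$$\varepsilon(L_\Psi L_\ell K,T)=O\left(\min\left\{\frac w{\sqrt T}+\mathcal M\sqrt{\frac{\log 2n}T},\ \sqrt{\frac{(w+\sqrt{nL}\,\mathcal M)\sqrt N}T}\right\}\right).\tag{2}$$

We may also replace $\log(1/\delta)/T$ by its square root. This enlarges it when it is at most 1, and otherwise the resulting bound follows from $R\le1$. These substitutions give Theorems 1 and 2 of [1].

**Noisy comparisons.** Suppose now that each win/loss outcome is flipped independently with probability $\rho<1/2$, giving $\tilde o_t$. Put $\gamma=1-2\rho$. As in [1], let $f^*$ minimize $\sum_t(f(z_t)-\tilde o_t)^2$ over $\gamma\mathcal F$. Here $\ell$ is the squared loss, and $R$, $R_\ell$ and $B$ refer to the clean outcomes. Thus $R_\ell^*=0$, and $B\ge1$ because $0\in\mathcal F$.

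**Theorem 3 (Flipped outcomes).** *In this setting, with probability at least $1-\delta$,*

$$R(f^*)\le24\min_{f\in\mathcal F}R_\ell(f)+\frac{26}\gamma\,\varepsilon(K,T)+\frac{64B\log(2/\delta)}{\gamma^2T},\tag{3}$$

*and consequently*

$$R(f^*)=O\left(\min_{f\in\mathcal F}R_\ell(f)+\frac{\varepsilon(K,T)}\gamma+\frac1\gamma\sqrt{\frac{\log(1/\delta)}T}\right).\tag{4}$$

In particular, if $\min_{\mathcal F}R_\ell=O(\alpha)$, then (3) gives error $O(\alpha)$ as soon as

$$T\ge\frac1{(1-2\rho)^2}\left(\frac{\min\{K^2,K\sqrt d\}}{\alpha^2}+\frac{B\log(2/\delta)}\alpha\right).$$

For each fixed $\rho$, (4) and the estimate (2) give Theorem 4 of [1]. That theorem displays the same factor $\gamma^{-1}$ on the first term of the minimum, but only $\gamma^{-1/2}$ on the second and no factor on the confidence term. Section 7 shows that this form is false unless its hidden constants depend on $\rho$.

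## 5 Conclusions

The guarantees of [1] depend on two properties of the interaction model: it is linear with a bounded Euclidean parameter, and its dimension is at most the number of teams. The relative entropy between two Gaussians accounts for both. The minimum in the final bound comes from the inequality $\log(1+x^2)\le\min\{x^2,x\}$.

## 6 Appendix: Proofs

The sample takes finitely many values. Every function $Y$ below is continuous in $\theta$ and grows at most quadratically, so its Gaussian averages exist.

### 6.1 Proof of Lemma A

The next lemma turns an estimate at each fixed parameter into one that holds on a whole ball.

**Lemma B (Gaussian averaging).** *Let $A,S>0$ satisfy $\varepsilon:=\varepsilon(A,S)\le1$, and let $\xi\sim\mathcal N(0,\varepsilon I_d)$. Let $Y(\theta)$ depend on the sample, with $\mathbb E\,e^{SY(\theta)}\le1$ for each $\theta\in\mathbb R^d$. With probability at least $1-\delta$,*

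$$\mathbb E_\xi Y(\theta+\xi)\le\frac\varepsilon2+\frac{\log(1/\delta)}S\qquad\text{for all }\|\theta\|\le A .$$

**Proof (of Lemma B).** Let $p$ be the density of $\mathcal N(0,vI_d)$, where $v=\varepsilon+A^2/d$. The integral $\int e^{SY}p$ has mean at most 1. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$.

On this event, take any $\|\theta\|\le A$ and let $q$ be the density of $\theta+\xi$. Jensen's inequality gives

$$S\,\mathbb E_qY-\mathbb E_q\log\frac qp\ \le\ \log\mathbb E_q\Big[e^{SY}\frac pq\Big]\ \le\ \log\frac1\delta .$$

From the formula for the Gaussian density,

$$\mathbb E_q\log\frac qp=\frac d2\log\frac v\varepsilon-\frac d2+\frac{\|\theta\|^2+d\varepsilon}{2v}\le\frac d2\log\Big(1+\frac{A^2}{d\varepsilon}\Big).$$

For $x\ge0$ we have $\log(1+x^2)\le\min\{x^2,x\}$, by comparing derivatives. Since $\varepsilon\le1$, the right side above is at most

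$$\frac12\min\Big\{\frac{A^2}\varepsilon,\frac{A\sqrt d}{\sqrt\varepsilon}\Big\}\le\frac{\min\{A^2,A\sqrt d\}}{2\varepsilon}=\frac{S\varepsilon}2 .\qquad\blacksquare$$

**Proof (of Lemma A).** Let $\varepsilon=\varepsilon(A,T)$. All terms of the bound are nonnegative, so we may assume $\varepsilon\le1$. Put $a=L_\Psi L_\ell$. For $\theta\in\mathbb R^d$, let $t_\theta(z)$ be the point of $I_z$ nearest to $\langle\theta,\psi(z)\rangle/a$, and set

$$g_\theta(z)=\min\big\{1,\ L_\Psi[\ell(t_\theta(z),o(z))-\ell_*(z)]\big\}\in[0,1].$$

By (A1), $|g_{\theta+\xi}(z)-g_\theta(z)|\le|\langle\xi,\psi(z)\rangle|$. By (1), $\mathbb E_\xi\langle\xi,\psi(z)\rangle^2\le\varepsilon$. Hence $(b+c)^2\le2b^2+2c^2$ gives, at every game,

$$g_\theta^2\le2\,\mathbb E_\xi g_{\theta+\xi}^2+2\varepsilon,\qquad \mathbb E_\xi g_{\theta+\xi}^2\le2g_\theta^2+2\varepsilon.\tag{5}$$

Independence and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give

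$$\mathbb E\exp(-T\,P_Tg_\theta^2)\le\big(1-\tfrac12Pg_\theta^2\big)^T\le\exp\big(-\tfrac T2Pg_\theta^2\big).$$

So Lemma B applies with $S=T$ and $Y(\theta)=\frac12Pg_\theta^2-P_Tg_\theta^2$. On its event, for all $\|\theta\|\le A$, we apply (5), then Lemma B, then (5) again:

$$\begin{aligned}
Pg_\theta^2&\le2\,\mathbb E_\xi Pg_{\theta+\xi}^2+2\varepsilon\\
&\le4\,\mathbb E_\xi P_Tg_{\theta+\xi}^2+4\varepsilon+\frac{4\log(1/\delta)}T\\
&\le8P_Tg_\theta^2+12\varepsilon+\frac{4\log(1/\delta)}T .
\end{aligned}$$

Given $f\in\mathcal F$, take $\theta=a\theta_f$. Then $\|\theta\|\le A$ and $t_\theta=f$. By (A2), $g_\theta=1$ at every game that $f$ gets wrong, so $R(f)\le Pg_\theta^2$. Finally,

$$P_Tg_\theta^2\le P_Tg_\theta\le L_\Psi\big(\hat R_\ell(f)-P_T\ell_*\big).\qquad\blacksquare$$

### 6.2 Proof of Theorem 1

The true predictor belongs to $\mathcal F$ and has zero loss at every game. Thus $\ell_*=0$ and $\hat R_\ell(f^*)=0$. Apply Lemma A to $f^*$. $\blacksquare$

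### 6.3 Proof of Theorem 2

If $\ell(t,o)=\varphi(ot)$, then $\ell_*=\inf\varphi$ is constant, so $P_T\ell_*=R_\ell^*$. Apply Lemma A to $f^*$.

For any other loss, we have $0\le\ell_*\le B$. Hoeffding's inequality [12] then gives $R_\ell^*-P_T\ell_*\le B\sqrt{\log(2/\delta)/(2T)}$ with probability at least $1-\delta/2$. Combine this with Lemma A at level $\delta/2$. $\blacksquare$

### 6.4 Proof of Theorem 3

Let $S=\gamma^2T$ and $\varepsilon=\varepsilon(K,S)=\varepsilon(K,T)/\gamma$. We may assume $\varepsilon\le1$. As in [1], we rescale the labels to remove their bias. Define

$$\eta_t=\frac{\tilde o_t}\gamma-o(z_t),\qquad u_\theta(z)=\langle\theta,\psi(z)\rangle-o(z),$$

$$X_t(\theta)=u_\theta(z_t)^2-2u_\theta(z_t)\eta_t,\qquad D(\theta)=\frac1T\sum_tX_t(\theta).$$

Since $X_t(\theta_f)=(f(z_t)-\tilde o_t/\gamma)^2-\eta_t^2$, the predictor $\hat f=f^*/\gamma$ minimizes $D(\theta_f)$ over $\mathcal F$. It has the same signs as $f^*$.

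Hoeffding's lemma [12] states that a centered variable $\eta$ lying in an interval of length $b$ satisfies $\mathbb Ee^{s\eta}\le e^{s^2b^2/8}$ for all real $s$. Given $z_t$, this applies to $\eta_t$ with $b=2/\gamma$. Hence, for every real $\lambda$,

$$\mathbb E\big[e^{\lambda X_t(\theta)}\mid z_t\big]\le\exp\big((\lambda+2\lambda^2/\gamma^2)\,u_\theta(z_t)^2\big).\tag{6}$$

*The fitted predictor.* Put $g_\theta=\min\{1,|u_\theta|\}$. It is 1-Lipschitz in $\langle\theta,\psi(z)\rangle$, so (5) holds. Also $R(f)\le Pg_{\theta_f}^2$, since a wrong sign forces $|f(z)-o(z)|\ge1$. Taking $\lambda=-\gamma^2/4$ in (6) gives

$$\mathbb E\,e^{-\gamma^2X_t(\theta)/4}\le Pe^{-\gamma^2g_\theta^2/8}\le1-\frac{\gamma^2}{16}Pg_\theta^2\le\exp\Big(-\frac{\gamma^2}{16}Pg_\theta^2\Big).$$

By independence, Lemma B applies with $A=K$ and $Y(\theta)=\frac1{16}Pg_\theta^2-\frac14D(\theta)$. Expanding the square shows that $\mathbb E_\xi D(\theta+\xi)\le D(\theta)+\varepsilon$. So, with probability at least $1-\delta/2$, at $\theta=\theta_{\hat f}$ we have

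$$R(f^*)\le2\,\mathbb E_\xi Pg_{\theta+\xi}^2+2\varepsilon\le8D(\theta_{\hat f})+26\varepsilon+\frac{32\log(2/\delta)}S.\tag{7}$$

*The best predictor.* Let $f_0$ minimize $R_\ell$ over $\mathcal F$. In (6), take $\theta=\theta_{f_0}$ and $\lambda=\gamma^2/(4B)$. The exponent is at most $\frac32\lambda u_\theta(z_t)^2\le1$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\,e^{\lambda X_t(\theta_{f_0})}\le1+3\lambda R_\ell(f_0)\le e^{3\lambda R_\ell(f_0)}.$$

By independence and Markov's inequality, with probability at least $1-\delta/2$,

$$D(\theta_{\hat f})\le D(\theta_{f_0})\le3R_\ell(f_0)+\frac{4B\log(2/\delta)}S .$$

Substituting into (7) and using $B\ge1$ proves (3).

It remains to deduce (4). If $K\le1/2$, then $R_\ell(f_0)\ge1/4$ and (4) is trivial. Otherwise $1/S\le4\varepsilon^2\le4\varepsilon$, so the contribution of $\log2$ to (3) is $O(\varepsilon)$. As before, $R\le1$ lets us replace $\log(1/\delta)/S$ by its square root. $\blacksquare$

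## 7 Appendix: What the Hidden Constants Must Depend On

The two examples below are not used in the proofs. In both, $L=1$ and $\delta=0.1$.

**Calibration.** The dependence on $L_\Psi$ cannot be dropped from Theorem 1, here or in [1]. Split $n=4T$ players into $2T$ fixed pairs, and draw games uniformly from these pairs. Within each pair, assign the abilities $\Delta$ and $0$ in random order. Use squared loss, with $w=\Delta\sqrt n$ and $\mathcal M=0$.

At least half of the pairs are unobserved, so every estimator has mean error at least $1/4$. For some assignment, its error is therefore at least $1/8$ with probability at least $1/7>\delta$. But the minimum in (2) tends to zero as $\Delta\to0$, and the confidence term is small for large $T$.

**Noise level.** Take $n=N=2$ and $w=\mathcal M=1$, with a single possible game whose clean outcome is $+1$. Then $\min_{\mathcal F}R_\ell=0$. The prediction of $f^*$ is the mean noisy label clipped to the symmetric interval $\gamma I_z$. Hence $R(f^*)=1$ whenever that mean is negative.

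Let $\gamma=T^{-1/2}$. By the central limit theorem, the probability of a negative mean tends to $\Pr\{\mathcal N(0,1)<-1\}>0.15>\delta$. With constants independent of $\rho$, Theorem 4 of [1] would instead give, with probability at least $0.9$,

$$R(f^*)=O\big((\gamma T)^{-1/2}+T^{-1/2}\big)=O(T^{-1/4}).$$

Its constants must therefore depend on $\rho$. Those in (3) and (4) do not.
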